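# An Exact Law of Asymmetry for Optimal Variance Adaptation in Scale-Invariant Environments

Claude

*Autonomous unpublished manuscript*

**DeWeese and Zador (1998) predicted that an optimal observer follows an increase in variance more quickly than a decrease, and proved this for the first time step after a change. We prove a law for the entire time course of every trial. Suppose the log variance is a gaussian random walk, or any gaussian field with attractive couplings, and the signal density is proportional to $\exp(-a|s/\sigma|^n)$. Then the log of the Bayesian estimate of $\sigma$ is a convex function of the log amplitudes of the data. For posterior power means of order at most $n$, the $n$th power of the estimate is also concave in the $n$th powers of the amplitudes. For these estimates, the ratio of upward to downward response in logarithmic units lies strictly between $1$ and $(\sigma_{high}/\sigma_{low})^n$ at all times, and both bounds are sharp. In units of $\sigma^n$ the asymmetry is reversed. We also characterize the smooth signal distributions that respond at least as much upward as downward on every trial, in every such random walk. For gaussian signals, diffusion of the log variance is the only nontrivial symmetric, scale-invariant Markov environment with finite moments of all orders that has this property.**

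## 1 Introduction

A sensory neuron has a narrow operating range and must match it to an input whose amplitude keeps changing. To do so it needs an estimate of the current variance. DeWeese and Zador (1998) asked how the best possible estimate behaves, and found that it rises faster than it falls even when the environment favors neither direction. Retinal ganglion cells show an asymmetry of the same sign (Smirnakis, Berry, Warland, Bialek, & Meister, 1997).

The analytical results of DeWeese and Zador concern one time step, taken by an observer who was previously certain of the variance, in a slowly changing environment. Experiments measure a whole time course. At later times their simulations depended on the prior, and the upward and downward curves could cross. This left open whether optimality implies any law for the full trajectory, and which signals and environments would obey it.

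Later work has studied the time scales of optimal adaptation and its consequences for coding, largely through simulation and limiting regimes (Wark, Fairhall, & Rieke, 2009; Młynarski & Hermundstad, 2021; Conti & Mora, 2022). Change detection theory gives delays in the limit of rare false alarms (Lorden, 1971). The same estimation problem arises for stochastic volatility, where the exact filter has no known closed form. A common substitute is a linear filter of the log amplitudes (Harvey, Ruiz, & Shephard, 1994), which has no asymmetry in logarithmic units. The solvable gamma-beta models use a prior that is itself skewed (Smith & Miller, 1986).

Here we find an exact law by treating the estimate as a function of the whole input record. In a large class of environments with no preferred unit of amplitude, that function is convex on logarithmic axes. Convexity gives the asymmetry at every time, for every step size and every realization of the noise. We then prove a matching bound in the opposite direction, and show that the conditions on the signal and on the random walk are necessary.

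The closest mathematical precedent is the GHS inequality for ferromagnets (Griffiths, Hurst, & Sherman, 1970). Ellis, Monroe, and Newman (1976) and Ellis and Newman (1978) tied it to even potentials whose derivative is convex on a half line. Recent inequalities for that class are due to Abdelghani, Bauerschmidt, Bodineau, and Dagallier (2026) and Ho (2026). Our condition is a one-sided analog of theirs. Our potentials need not be even, the data translate them, and the conclusion is joint convexity of every posterior quantile. The convexity results of Bayraktar and Wang (2026) concern a different object, the future distribution of a posterior statistic for a fixed parameter.

## 2 General Framework

**2.1 Signals.** The observer receives

$$s_i=\sigma_i y_i,\qquad i=1,\dots,N. \tag{2.1}$$

The $y_i$ are independent and identically distributed (i.i.d.), independent of the $\sigma_i$, and either positive or symmetric about zero. Put

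$$\theta_i=\log\sigma_i,\qquad x_i=\log|s_i|. \tag{2.2}$$

Let $\ell$ be the density of $-\log|y_i|$, so that the likelihood of sample $i$ is $\ell(\theta_i-x_i)$. Throughout, $\ell$ is positive and continuously differentiable on $\mathbb R$.

We say that a density $k$ has a *convex score* if it is positive and continuously differentiable on $\mathbb R$ and $k'/k$ is convex.

A *signal of exponent* $n>0$ has $P(y)\propto\exp(-a|y|^n)$, so gaussian signals have exponent 2. Rescaling $y$, we take $a=1/n$. Then

$$\ell(u)\propto\exp\left(-u-e^{-nu}/n\right),\qquad \ell'(u)/\ell(u)=e^{-nu}-1, \tag{2.3}$$

and the score is convex. It is also convex whenever $|y|$ has density proportional to $y^{c-1}\exp(-\sum_k a_ky^{n_k})$, with finitely many terms and positive parameters. This includes gamma, Weibull, and chi amplitudes. Lognormal amplitudes have a linear score.

**2.2 Environments.** The observer knows a reference level $\sigma_0$. We write $x_0=\theta_0=\log\sigma_0$ and call $x=(x_0,\dots,x_N)$ the *record*. We consider two kinds of prior.

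In a *random walk environment*,

$$\theta_i=\theta_{i-1}+\eta_i, \tag{2.4}$$

with i.i.d. increments. These are exactly the time-homogeneous Markov models for $\sigma$ that are unaffected by a change of units. The environment is *symmetric* if $\eta$ and $-\eta$ have the same law. It is *diffusive* if $\eta$ is gaussian with mean zero and variance $q>0$.

In an *attractive gaussian environment*,

$$P(\theta_1,\dots,\theta_N)\propto\exp\Big(-\tfrac12\sum_{0\le i<j\le N}J_{ij}(\theta_i-\theta_j)^2\Big), \tag{2.5}$$

where $J_{ij}=J_{ji}\ge0$ and the positive couplings connect the sites $0,\dots,N$. This class contains the diffusive environment and first-order autoregressions about $\theta_0$ with coefficient in $[0,1)$. It also contains long-range couplings such as $J_{ij}=|i-j|^{-\alpha}$, and lattices in space and time. Unobserved sites cause no difficulty: integrating out site $k$ adds $J_{ik}J_{kj}/\sum_lJ_{kl}$ to $J_{ij}$, which preserves the class.

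**2.3 Optimal Estimators.** We estimate $\sigma_N$ from its posterior distribution given $x$. In a time series this is the optimal causal estimator. In equation 2.5, any observed site may be labeled $N$.

Let $M(x)$ denote the log of the estimate. The posterior power means give

$$M_p(x)=\frac1p\log E[\sigma_N^p\mid x],\qquad M_0(x)=E[\theta_N\mid x]. \tag{2.6}$$

The cases $p=0,1,2$ minimize the squared error of $\log\sigma$, $\sigma$, and $\sigma^2$. A *standard estimator* is any of the following, provided $M$ is finite for all $x$:

- a posterior power mean;
- a posterior quantile;
- the smallest mode of the posterior density of $\log\sigma$, $\sigma$, or $\sigma^2$.

Each satisfies

$$M(x+c\mathbf 1)=M(x)+c, \tag{2.7}$$

where $\mathbf 1$ is the vector of ones.

**2.4 Responses to a Step.** Let $r=\sigma_{high}/\sigma_{low}>1$ and $\Delta=\log r$. Let $S\subset\{1,\dots,N\}$ be the set of samples affected by the step, with $N\in S$. For a step at time $\tau$, we have $S=\{\tau,\dots,N\}$.

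Let $x$ be the record of a control trial in which $\sigma_0,\dots,\sigma_N$ all equal $\sigma_{low}$. With the same noise, an upward step produces $x+\Delta\mathbf 1_S$. The control trial at $\sigma_{high}$ produces $x+\Delta\mathbf 1$, and a downward step produces $x+\Delta\mathbf 1-\Delta\mathbf 1_S$. By equation 2.7, the sizes of the two responses, each measured from its own control, are

$$R_{up}=M(x+\Delta\mathbf 1_S)-M(x),\qquad R_{down}=M(x)-M(x-\Delta\mathbf 1_S). \tag{2.8}$$

The periods before and after the step may have any length. An inequality $R_{up}\ge R_{down}$ for all $x$ passes to trial averages, whether or not the two experiments share their noise.

## 3 Results

The proofs are in the appendix.

**3.1 Asymmetry at All Times.**

**Theorem 1.** *Suppose $\ell$ has a convex score. Let the environment be attractive gaussian, or a random walk whose increment density has a convex score. Then $P(\theta_N\le\theta\mid x)$ is jointly log-concave in $(\theta,x)$, and every standard estimator $M$ is convex and nondecreasing in $x$. In particular,*

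$$R_{up}\ge R_{down}\ge0 \tag{3.1}$$

*for every $N$, $S$, $r$, and $x$.*

Equation 3.1 holds for all quantiles, so an increase displaces the entire posterior at least as far as a decrease does. The probe need not be a step, since convexity gives $M(x+\delta)-M(x)\ge M(x)-M(x-\delta)$ for any waveform $\delta$.

**3.2 The Size of the Asymmetry.** For signals of exponent $n$, the estimate has the opposite curvature on a second pair of axes.

**Theorem 2.** *Consider a signal of exponent $n$ in an attractive gaussian environment, and let $M=M_p$ with $p\le n$.*

*(a) The quantity $e^{nM}$ is a concave function of $(\sigma_0^n,|s_1|^n,\dots,|s_N|^n)$.*

*(b) The weights $w_j=\partial M(x)/\partial x_j$ are nonnegative and sum to one. For every $\delta\in\mathbb R^{N+1}$,*

$$\sum_jw_j\delta_j\;\le\;M(x+\delta)-M(x)\;\le\;\frac1n\log\sum_jw_je^{n\delta_j}. \tag{3.2}$$

*(c) For every $N$, $S$, $r$, and $x$, we have $R_{down}>0$ and*

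$$1<\frac{R_{up}}{R_{down}}<\left(\frac{\sigma_{high}}{\sigma_{low}}\right)^n. \tag{3.3}$$

*For each $r$, both bounds are sharp, even among diffusive environments.*

The weights $w_j$ form the linear response kernel of the estimator. Equation 3.2 says that this kernel controls the response to modulations of any size. The factor by which the estimate changes lies between two weighted means of the factors $e^{\delta_j}$: the geometric mean and the mean of order $n$.

It follows that the sign of the asymmetry depends on the axis used to plot it. Define the calibrated trajectories

$$\sigma_{up}=\sigma_{low}e^{R_{up}},\qquad \sigma_{down}=\sigma_{high}e^{-R_{down}}.$$

On the axis $\sigma^b$, the completed fractions of the two steps are

$$\phi_{up}=\frac{\sigma_{up}^b-\sigma_{low}^b}{\sigma_{high}^b-\sigma_{low}^b},\qquad \phi_{down}=\frac{\sigma_{high}^b-\sigma_{down}^b}{\sigma_{high}^b-\sigma_{low}^b}, \tag{3.4}$$

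with $\log\sigma$ in place of $\sigma^b$ when $b=0$.

**Corollary.** *Under the assumptions of theorem 2, $\phi_{up}>\phi_{down}$ always holds if $b\le0$, and $\phi_{up}\le\phi_{down}$ always holds if $b\ge n$. For each $b\in(0,n)$, both strict orderings occur for suitable diffusive environments, records, and steps.*

**3.3 Which Signals and Environments Obey the Law.** Call a random walk model *uniformly asymmetric* if $M_0$ satisfies $R_{up}\ge R_{down}$ for all $N$, $x$, $r$, and $S=\{\tau,\dots,N\}$. This definition involves only one estimator and only step probes. It nevertheless forces the hypotheses of theorem 1.

**Theorem 3.** *(a) A signal is uniformly asymmetric in every diffusive environment if and only if $\ell$ has a convex score.*

*Now fix a signal of exponent $n$, and a random walk with $Ee^{\lambda\eta}<\infty$ for all real $\lambda$.*

*(b) If $\eta$ has a positive, continuously differentiable density, then the model is uniformly asymmetric if and only if that density has a convex score.*

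*(c) If $\eta$ has any symmetric distribution other than the point mass at zero, then the model is uniformly asymmetric if and only if it is diffusive.*

Part (c) allows atoms, so it covers priors in which the variance stays constant between jumps. Part (a) shows that a rich supply of outliers is not enough. Student's $t$ signals have a bounded, nonconstant score, which cannot be convex.

## 4 Discussion

**4.1 Main Result.** For gaussian signals with a diffusing log variance, the optimal observer follows increases more closely than decreases on a logarithmic axis. This holds at every time and on every trial. On the variance axis, the posterior mean of $\sigma$ or of $\sigma^2$ follows decreases at least as closely as increases. Neither statement needs a slow environment or a large step.

The scope of these results has two limits. First, the diffusing prior of DeWeese and Zador moves $\sigma$ itself between reflecting walls, and their jumping priors also have a fixed range. Such priors have a preferred scale and are not covered here, so the crossing curves in their simulations do not conflict with theorem 1. Second, theorem 3 concerns single trials. It does not rule out an asymmetry in the trial average for jumping environments or heavy-tailed signals.

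**4.2 Intuition Behind the Main Result.** Each sample pulls on the log variance with a force equal to its score. By equation 2.3, the upward pull of a large sample grows exponentially, while the downward pull of a small sample never exceeds one. The force is therefore convex in the mismatch.

An attractive gaussian prior passes these forces from site to site through linear springs. A convex displacement at one site exerts a convex force on its neighbors, and so the curvature keeps its sign however far it travels. Under a jumping prior, the transmitted force is no longer linear and can introduce curvature of the other sign.

**4.3 Connection with Experiment.** Suppose the estimate $\hat\sigma$ can be read from a cell, for example as the rescaling of its input-output curve. Logarithmic units are then the units of gain in decibels. Under the assumptions of theorem 2 with gaussian stimuli, there are three predictions that require no knowledge of the couplings.

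1. *Weak probes bound the response to strong ones.* By Jensen's inequality, equation 3.2 remains true when both the response and the weights are averaged over trials. A kernel measured with weak contrast modulation thus bounds the mean response to every strong modulation of the same baseline.

2. *The trajectories meet in a fixed window.* The corollary gives $\sigma_{up}\sigma_{down}>\sigma_{low}\sigma_{high}$ and $\sigma_{up}^2+\sigma_{down}^2\le\sigma_{low}^2+\sigma_{high}^2$. For steps between 1 and 4, the rising and falling trajectories can coincide only between $2$ and $\sqrt{8.5}\approx2.92$.

3. *Flickering contrast is rectified.* Independent random modulation that preserves the mean log contrast cannot lower the mean of $\log\hat\sigma$. Modulation that preserves the mean power cannot raise the mean of $\hat\sigma^2$.

A firing rate with an unknown relation to $\hat\sigma$ does not by itself test these predictions, because a monotone change of axis can reverse the asymmetry.

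## Appendix: Proofs

**A.1 Propagating Convexity in the Data.** Call a positive function $f(\theta,\xi)$ on $\mathbb R\times\mathbb R^d$ *admissible* if it is integrable and continuously differentiable in $\theta$, and

$$A(\theta,\xi)=\partial_\theta\log f(\theta,\xi)$$

is jointly convex. Then $A$ is nonincreasing in $\theta$. Otherwise convexity would force $A\to+\infty$ as $\theta\to+\infty$, contradicting integrability. So, as a function of $\theta$, $f$ is log-concave and bounded, has exponentially decaying tails, and has an integrable derivative. The same applies to any density with a convex score.

**Lemma 1.** *Let $f$ be admissible. Let $k$ be positive and continuously differentiable, with $B=k'/k$ convex and nonincreasing. Fix $c_1,c_2\in\mathbb R$, and for $z>c_1+c_2$ put*

$$h(z,\xi)=\int_{c_1}^{z-c_2}f(\theta,\xi)\,k(z-\theta)\,d\theta.$$

*Then $H=\partial_z\log h$ is jointly convex in $(z,\xi)$.*

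The proof represents $H$ through the quantile map. A related use of transport, for the Fisher information of a marginal, appears in Ball, Barthe, and Naor (2003).

*Proof.* Convolve $\log f$ (in $\theta$) and $\log k$ with a smooth, compactly supported probability density. This preserves convexity and monotonicity of $A$ and $B$, which are the only properties used below. The corresponding $H$ converges pointwise as the support shrinks to zero. We may therefore assume smoothness in $\theta$ and $z$.

*Step 1: a formula for $H$.* Let $T(u)$, $0\le u\le1$, be the quantile function of the density $f(\theta,\xi)k(z-\theta)/h$ on $[c_1,z-c_2]$. Put $I=1/T'$. Then

$$h=f(T,\xi)\,k(z-T)\,T',\qquad I'=A(T,\xi)-B(z-T). \tag{A.1}$$

Differentiating the integral that defines $h$ gives $H=I(1)+\int_0^1B(z-T)\,du$. For any smooth $V$ with $V(0)=0$ and $V(1)=1$, we have $I(1)=\int_0^1(VI)'\,du$. Hence

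$$H=\mathcal J_V(T,z,\xi):=\int_0^1\Big[V\,A(T,\xi)+(1-V)\,B(z-T)+\frac{V'}{T'}\Big]du. \tag{A.2}$$

*Step 2: a choice of $V$.* Fix a base point $(z_*,\xi_*)$, with quantile function $T_*$. Take $V=\partial_zT$ at this point, so that $V(0)=0$ and $V(1)=1$. The logarithmic $z$-derivative of the first identity in equation A.1 is

$$H=VA+(1-V)B+V'I\qquad\text{for every }u.$$

Differentiate in $u$, use $I'=A-B$, and multiply by $I$. With

$$W=I^2V',\qquad \alpha=-\partial_\theta A(T_*,\xi_*),\qquad \beta=-B'(z_*-T_*),$$

the result is

$$W'=\alpha V-\beta(1-V). \tag{A.3}$$

Here $\alpha,\beta\ge0$. Since $A$ and $B$ are convex, $\alpha$ is nonincreasing in $u$ and $\beta$ is nondecreasing.

*Step 3: $0\le V\le1$ and $V'\ge0$.* On a maximal interval where $V<0$, we have $W\le0$ at the left end and $W'\le0$ throughout. Then $V$ is nonincreasing and cannot return to zero, which contradicts $V(1)=1$. Likewise, on a maximal interval where $V>1$, we have $W\ge0$ at the left end and $W'\ge0$, so $V$ cannot return to one. Thus $0\le V\le1$, and consequently $W(0)\ge0$ and $W(1)\ge0$.

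Suppose $W<0$ on some maximal open interval. Then $W$ vanishes at both of its ends. On the interval $V$ decreases, so $\alpha V$ is nonincreasing and $\beta(1-V)$ is nondecreasing. By equation A.3, $W$ is concave there. A concave function that vanishes at both ends is nonnegative, which is a contradiction.

*Step 4: convexity.* Keep this $V$ fixed. By step 3, $\mathcal J_V$ is jointly convex in $(T,z,\xi)$ on the set of smooth $T$ with $T'>0$. At the base point, its first variation in a direction $\zeta$ with $\zeta(0)=\zeta(1)=0$ is

$$\int_0^1\big[-\alpha V+\beta(1-V)+W'\big]\zeta\,du=0.$$

So $T_*$ minimizes $\mathcal J_V(\cdot,z_*,\xi_*)$ among functions in this set with the same end values.

Now let $(z_*,\xi_*)=\lambda(z_1,\xi_1)+(1-\lambda)(z_2,\xi_2)$ with $0<\lambda<1$, and let $T_1,T_2$ be the corresponding quantile functions. The function $\lambda T_1+(1-\lambda)T_2$ has the same end values as $T_*$. Equation A.2 holds at all three points with our fixed $V$. Therefore

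$$H(z_*,\xi_*)\le\mathcal J_V\big(\lambda T_1+(1-\lambda)T_2,\,z_*,\xi_*\big)\le\lambda H(z_1,\xi_1)+(1-\lambda)H(z_2,\xi_2).\qquad\square$$

**Lemma 2.** *Let $f$ be admissible.*

*(i) If the density $k$ has a convex score, then $\int f(\theta,\xi)k(z-\theta)\,d\theta$ is admissible as a function of $(z,\xi)$.*

*(ii) The distribution function $F(\theta,\xi)$ of the normalized density $f(\cdot,\xi)$ is jointly log-concave.*

*(iii) Every standard estimator computed from this density is convex in $\xi$.*

*Proof.* For (i), let $c_1,c_2\to-\infty$ in lemma 1. We have

$$\partial_zh=f(z-c_2,\xi)\,k(c_2)+\int_{c_1}^{z-c_2}f(\theta,\xi)\,k'(z-\theta)\,d\theta.$$

Since $f$ is bounded and $k'$ is integrable, $H$ converges pointwise to $(f*k')/(f*k)$. This is the score of $f*k$, and it is therefore convex.

For (ii), take $k\equiv1$ and $c_2=0$, and let $c_1\to-\infty$. This shows that $\partial_\theta\log F$ is jointly convex. Since $F(\infty,\xi)=1$,

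$$-\log F(\theta,\xi)=\int_0^\infty(\partial_\theta\log F)(\theta+t,\xi)\,dt$$

is jointly convex as well.

For (iii), the epigraph of the $u$-quantile $Q(u,\xi)$ is the convex set $\{F\ge u\}$. So each quantile is convex, and so is the mean $\int_0^1Q(u,\xi)\,du$.

If $M_p$ is finite, then $e^{\lambda\theta}f$ is admissible for $\lambda$ between $0$ and $p$. Its mean $m_\lambda(\xi)=\partial_\lambda\log\int e^{\lambda\theta}f\,d\theta$ is thus convex, and so is $M_p=\int_0^1m_{tp}\,dt$.

Finally, the three modes have the convex epigraphs $\{A\le c\}$, with $c=0,1,2$. $\square$

**A.2 Proof of Theorem 1.**

*Monotonicity.* A positive function $\Phi$ is called MTP$_2$ if $\Phi(a\vee b)\Phi(a\wedge b)\ge\Phi(a)\Phi(b)$, with coordinatewise maxima and minima. This property is preserved by products and by integrating out coordinates (Karlin & Rinott, 1980).

In both kinds of environment, prior times likelihood is a product of log-concave functions of differences of two coordinates of $(\theta_1,\dots,\theta_N,x)$. Each such factor is MTP$_2$, so all marginals of the product are MTP$_2$. Hence the posterior of $\theta_N$ increases in likelihood ratio order with each $x_j$, and every standard estimator is nondecreasing.

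By lemma 2, it now suffices to show that the posterior density of $\theta_N$ is admissible, with $\xi=x$.

*Random walks.* Let $k$ be the increment density. Up to normalization, the successive posteriors are

$$f_1(\theta,x)=\ell(\theta-x_1)\,k(\theta-x_0),\qquad f_i(\theta,x)=\ell(\theta-x_i)\int f_{i-1}(\theta',x)\,k(\theta-\theta')\,d\theta'.$$

The first is admissible. The integral preserves admissibility by lemma 2(i). Multiplication by $\ell(\theta-x_i)$ adds a jointly convex function to the score. So $f_N$ is admissible.

*Attractive gaussian environments.* Let $\Phi_m(\theta_m,\dots,\theta_N,x)$ be prior times likelihood, integrated over $\theta_1,\dots,\theta_{m-1}$. For $i\ge m$, put $G_i^{(m)}=\partial_{\theta_i}\log\Phi_m$. We show by induction on $m$ that each $G_i^{(m)}$ is jointly convex in all its arguments. For $m=1$ this is clear from

$$G_i^{(1)}(\theta,x)=\sum_{j\ne i}J_{ij}(\theta_j-\theta_i)+(\ell'/\ell)(\theta_i-x_i),\qquad\theta_0=x_0. \tag{A.4}$$

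Assume it for some $m<N$. Then $\Phi_m$ is admissible in $\theta_m$, with parameter $\xi=(\theta_{m+1},\dots,\theta_N,x)$. Its quantiles $Q(u,\xi)$ are therefore convex in $\xi$. For $i>m$,

$$G_i^{(m+1)}(\xi)=\int_0^1G_i^{(m)}\big(Q(u,\xi),\xi\big)\,du.$$

Differentiation under the integral is allowed because $\ell$ is bounded. Apart from the factor $\ell(\theta_i-x_i)$, which comes outside the integral, $\theta_i$ appears only in the gaussian prior.

The function $G_i^{(m)}$ is convex, and it is nondecreasing in $\theta_m$ by the MTP$_2$ property. The integrand is thus convex in $\xi$, which completes the induction. At $m=N$ we obtain the required admissibility. $\square$

**A.3 Proof of Theorem 2 and the Corollary.**

*Concavity.* We run three Langevin diffusions with common noise. The comparison is of the kind used to prove convexity for cooperative differential equations (Keller-Ressel, Mayerhofer, & Smirnov, 2010).

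We use theorem 2.1 of Roberts and Tweedie (1996). Let a positive density on $\mathbb R^N$ have a continuously differentiable log gradient $G$, with $G(\theta)\cdot\theta\le C(1+|\theta|^2)$. Then the diffusion

$$d\Theta=\tfrac12G(\Theta)\,dt+d\mathcal B,$$

driven by standard Brownian motion $\mathcal B$, does not explode. From any starting point, its law converges to that density in total variation.

For the joint posterior of $\theta_1,\dots,\theta_N$, equation A.4 reads

$$G_i(\theta,x)=\sum_{j\ne i}J_{ij}(\theta_j-\theta_i)+e^{n(x_i-\theta_i)}-1. \tag{A.5}$$

This posterior is log-concave, so $G(\theta,x)\cdot\theta\le G(0,x)\cdot\theta$, and the theorem applies.

Fix $\lambda\in(0,1)$ and define, coordinatewise,

$$a\oplus b=\frac1n\log\big(\lambda e^{na}+(1-\lambda)e^{nb}\big).$$

Take records $x'$, $x''$, and $x=x'\oplus x''$. Let $\Theta'$, $\Theta''$, and $\Theta$ be their diffusions, all started at zero and driven by the same $\mathcal B$. Put $Y=\Theta'\oplus\Theta''$.

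Since $Y-\mathcal B=(\Theta'-\mathcal B)\oplus(\Theta''-\mathcal B)$, this difference is continuously differentiable in time, with

$$2\frac{d}{dt}(Y_i-\mathcal B_i)=\pi_iG_i(\Theta',x')+(1-\pi_i)G_i(\Theta'',x''),\qquad\pi_i=\lambda e^{n(\Theta_i'-Y_i)}\in(0,1).$$

For any real $a'$ and $a''$,

$$\pi_ie^{n(a'-\Theta_i')}+(1-\pi_i)e^{n(a''-\Theta_i'')}=e^{n((a'\oplus a'')-Y_i)}.$$

Each term in equation A.5 is a concave function of $e^{n(a-\theta_i)}$, where $a$ is one of $\theta_j$, $x_0$, or $x_i$. Jensen's inequality therefore gives

$$2\frac d{dt}(Y_i-\mathcal B_i)\le G_i(Y,x).$$

Let $D=Y-\Theta$, and let $D^+$ be its coordinatewise positive part. Then

$$\frac{d}{dt}|D^+|^2\le D^+\cdot\big[G(\Theta+D,x)-G(\Theta,x)\big]\le D^+\cdot\big[G(\Theta+D^+,x)-G(\Theta,x)\big]\le0.$$

The second inequality holds because $G_i$ is nondecreasing in $\theta_j$ for $j\ne i$. The third holds because $G$ is the gradient of a concave function. Since $D(0)=0$, we have at all times

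$$e^{n\Theta_N}\ge\lambda e^{n\Theta_N'}+(1-\lambda)e^{n\Theta_N''}. \tag{A.6}$$

The three marginal laws converge, so the joint laws are tight as $t\to\infty$. Any weak limit couples the three posteriors in such a way that equation A.6 holds almost surely.

For $\nu=p/n\le1$, the functional $Z\mapsto(EZ^\nu)^{1/\nu}$ is increasing and concave on positive random variables, by the reverse Minkowski inequality. At $\nu=0$ it is read as $\exp E\log Z$. All the moments needed are finite, because the prior is gaussian and $\ell$ is bounded. Applying this functional to equation A.6 proves (a).

*The two-sided bound.* Put $v_j=e^{nx_j}$. The integrals that define $M$ are smooth in $x$. For $j\ge1$ they are Laplace transforms in $v_j$, so they are analytic for $v_j>0$. By dominated convergence they are also continuous at $v_j=0$.

Monotonicity and equation 2.7 show that $w$ is a probability vector. The lower bound in equation 3.2 is the tangent inequality for the convex function $M$. For the concave function $\Psi(v)=e^{nM}$, the tangent inequality is

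$$\Psi(\tilde v)\le\Psi(v)\Big[1+\sum_jw_j\big(\tilde v_j/v_j-1\big)\Big].$$

Taking $\tilde v_j=v_je^{n\delta_j}$ gives the upper bound, and proves (b).

*Strict inequalities.* Let $\mu(t)=M(x+t\mathbf 1_S)$. This function is analytic, convex, and nondecreasing, and it has a finite limit as $t\to-\infty$.

We claim that $\mu(t)\to\infty$ as $t\to\infty$. By monotonicity in $x$ and in $p$, it is enough to raise $x_N$ alone and to take $p<0$. The posterior of $\theta_N$ is then proportional to $\rho(\theta)\exp(-Ke^{-n\theta})$. Here $K\to\infty$, and $\rho$ is a fixed positive function with all exponential moments. For any $c$,

$$E[e^{p\theta_N}\mid x]\le e^{pc}+\frac{\exp(-Ke^{-nc})\int e^{p\theta}\rho\,d\theta}{\exp(-Ke^{-n(c+1)})\int_{c+1}^\infty\rho\,d\theta}.$$

Letting $K\to\infty$ and then $c\to\infty$ proves the claim.

Thus $\mu$ is not affine. Being analytic, it is affine on no interval, so it is strictly convex. In particular $\gamma:=\mu'(0)=\sum_{j\in S}w_j$ is positive. Strict convexity and equation 3.2 give

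$$\gamma\Delta<R_{up}\le\frac1n\log\big(1+\gamma(r^n-1)\big)<\frac\gamma n(r^n-1), \tag{A.7}$$

$$\gamma\Delta>R_{down}\ge-\frac1n\log\big(1-\gamma(1-r^{-n})\big)>\frac\gamma n(1-r^{-n}). \tag{A.8}$$

Dividing yields equation 3.3.

*Sharpness.* Take a diffusive environment with $N=1$, $x_0=0$, and $x_1=n^{-1}\log(c/q)$, where $c>0$. After $x_1$ is shifted by $t$, the posterior is proportional to

$$\exp\Big(-\theta-\frac1q\Big[\frac{\theta^2}2+\frac cn\,e^{n(t-\theta)}\Big]\Big).$$

As $q\to0$, Laplace's method shows that $\mu(t)$ tends to the minimizer $m(t)$ of the bracket. This minimizer solves

$$m\,e^{nm}=c\,e^{nt}. \tag{A.9}$$

As $c\to0$, we have $m(t)\sim ce^{nt}$, so the ratio of the responses tends to $(r^n-1)/(1-r^{-n})=r^n$. As $c\to\infty$, we have $m(t)-m(0)\to t$, so the ratio tends to 1. This proves (c).

*The corollary.* By equation A.7, $\sigma_{up}$ exceeds the geometric mean of $\sigma_{low}$ and $\sigma_{high}$ with weight $\gamma$ on $\sigma_{high}$. It is at most their mean of order $n$ with the same weights. By equation A.8, the same is true of $\sigma_{down}$, with weight $\gamma$ on $\sigma_{low}$. Power means increase with their order, so

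$$\phi_{up}>\gamma>\phi_{down}\quad(b\le0),\qquad\phi_{up}\le\gamma\le\phi_{down}\quad(b\ge n).$$

For $0<b<n$, use the limit in equation A.9. There $\gamma=m'(0)=nm(0)/(1+nm(0))$ takes every value in $(0,1)$ as $c$ varies, and $m''(0)=n\gamma(1-\gamma)^2$. In units where $\sigma_{low}\sigma_{high}=1$, Taylor expansion gives

$$\sigma_{up}^b+\sigma_{down}^b-\sigma_{low}^b-\sigma_{high}^b=b\gamma(1-\gamma)\big[n(1-\gamma)-b\big]\Delta^2+O(\Delta^3).$$

The left side has the sign of $\phi_{up}-\phi_{down}$. Either sign is obtained by choosing $c$, then taking $\Delta$ small, and then taking $q$ small. $\square$

**A.4 Proof of Theorem 3.** Theorem 1 gives sufficiency in all three parts.

For necessity, take $\tau=1$. Uniform asymmetry says that

$$t\mapsto M_0(0,x_1+t,\dots,x_N+t) \tag{A.10}$$

is midpoint convex. In each case below this function is continuous, and hence convex.

We will use a standard consequence of Laplace's method. Let $U$ have density proportional to $e^{-K\psi(u)}$, where $\psi$ is smooth, $\psi''>0$, and $\psi(0)=\psi'(0)=0$. For any positive, continuously differentiable density $k$ and any $z$,

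$$\frac1{\operatorname{Var}U}\left(\frac{E[U\,k(z+U)]}{E[k(z+U)]}-EU\right)\longrightarrow\frac{k'(z)}{k(z)}\qquad(K\to\infty). \tag{A.11}$$

Indeed, $EU=O(1/K)$ and $\operatorname{Var}U\sim EU^2\sim1/(K\psi''(0))$. Expand $k$ to first order on $|U|\le\varepsilon$. The region $|U|>\varepsilon$ contributes an exponentially small amount, because $k$ is integrable. Hence $\operatorname{Cov}(U,k(z+U))=k'(z)\operatorname{Var}U+o(1/K)$, while $E\,k(z+U)\to k(z)$.

*Part (a).* Take $N=1$, and let $U$ be gaussian with mean zero and variance $q$. Then

$$M_0(0,-z)=\frac{E[U\,\ell(z+U)]}{E[\ell(z+U)]}$$

is convex in $z$ for every $q$. By equation A.11, $\ell'/\ell$ is a pointwise limit of convex functions.

*A reduction for parts (b) and (c).* We probe with one sample followed by silence, letting $x_2,\dots,x_N\to-\infty$ in equation A.10. Up to constants, the likelihood factor for each $j\ge2$ increases to $e^{-\theta_j}$. The moment assumption justifies dominated convergence. Since

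$$\sum_{j=1}^N\theta_j=\sum_{j=1}^N(N-j+1)\,\eta_j,$$

the increments are independent under the limiting posterior. Only the law of $\eta_1$ depends on $x_1$. It is the prior law reweighted by $\exp(-N\eta_1-e^{n(x_1-\eta_1)}/n)$.

Put $x_1=z+n^{-1}\log N$ and $\psi(u)=u+(e^{-nu}-1)/n$. The weight is then proportional to $e^{-N\psi(\eta_1-z)}$. Let $U$ have density proportional to $e^{-N\psi}$, independently of $\eta$, and put $Z=\eta-U$. Convexity survives the limit and the subtraction of an affine function. We conclude that

$$C_N(z)=\frac{E[(\eta-z)e^{-N\psi(\eta-z)}]}{E[e^{-N\psi(\eta-z)}]}=E[U\mid Z=z] \tag{A.12}$$

is convex for every $N$.

*Part (b).* If $\eta$ has density $k$, then $C_N(z)=E[Uk(z+U)]/E[k(z+U)]$. Equation A.11 shows that $k'/k$ is convex.

*Part (c).* Fix a real $\lambda$, take $N>|\lambda|$, and reweight the joint law of $(\eta,U)$ by $e^{\lambda Z}$. The two variables remain independent, and $E[U\mid Z]$ is unchanged. Expectations and cumulants $\kappa_j$ now refer to this reweighted law. With $\bar Z=Z-EZ$, the quadratic

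$$\Pi(Z)=\bar Z^2-\frac{\kappa_3(Z)}{\kappa_2(Z)}\bar Z-\kappa_2(Z)$$

is orthogonal to $1$ and $Z$, and it has two distinct real roots. Let $L$ be the affine function that agrees with $C_N$ at those roots. Convexity gives $(C_N-L)\Pi\ge0$ everywhere, so

$$0\le E[C_N(Z)\Pi(Z)]=E[U\,\Pi(Z)]=\frac{\kappa_3(U)\kappa_2(\eta)+\kappa_2(U)\kappa_3(\eta)}{\kappa_2(\eta)+\kappa_2(U)}. \tag{A.13}$$

The variable $Ne^{-nU}/n$ has a gamma distribution with shape $(N+\lambda)/n$. The cumulants of its logarithm give $\kappa_2(U)\sim1/(nN)$ and $\kappa_3(U)\sim1/(nN^2)$. Dividing the numerator in equation A.13 by $\kappa_2(U)$ and letting $N\to\infty$, we obtain $\kappa_3(\eta)\ge0$.

Let $\Lambda$ be the cumulant generating function of $\eta$ under its original law. We have shown that $\Lambda'''(\lambda)\ge0$ for every $\lambda$. If $\eta$ is symmetric, then $\Lambda'''$ is odd, so it vanishes identically. Hence $\Lambda$ is quadratic and $\eta$ is gaussian. $\square$
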